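# Storage capacity of deep threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly labelled Gaussian patterns a fully connected network of threshold units can store in high input dimension, for every depth and every choice of widths. If the first two layers have $K$ and $K_2$ units, the capacity per weight is $\min\{\log_2K,\ \log_2(K_2\sqrt K)\}$ up to an additive $O(\sqrt{\ln K\ln\ln K})$, whatever the remaining layers are. The classical counting bound is therefore attained to leading order exactly when $K_2\ge K^{1/2-o(1)}$. The upper bound rests on an extension of Peres's noise stability theorem to thresholded Gaussian variables with a possibly singular correlation matrix.

## 1 Introduction

The oldest model of a multilayer network is a stack of fully connected layers of threshold units. Each unit forms a weighted sum of the layer below and reports whether it exceeds a bias. A basic measure of such an architecture is the number of random labels it can fit. A single unit fits two per weight (Cover, 1965; Gardner, 1988). With $K$ units in the first layer, counting leaves room for about $\log_2K$ per weight (Mitchison & Durbin, 1989). We ask which architectures reach this bound, and how much the others store.

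### 1.1 Storage capacity

A *threshold unit* computes $\mathbf 1\{\langle w,x\rangle>\theta\}$, with arbitrary real $w$ and $\theta$. A network on $\mathbb R^N$ has layers of widths $K=K_1,K_2,\dots,K_D$, where $D\ge2$ and $K_D=1$. Each unit reads the whole preceding layer. The last unit is interpreted as a label $\pm1$.

Draw $P=\lfloor\alpha NK\rfloor$ standard Gaussian patterns $x_i\in\mathbb R^N$ and uniform labels $y_i\in\{\pm1\}$, all independent. Fix the widths and let $N\to\infty$, so that $\alpha$ is the limiting number of patterns per weight. Let $\alpha^-$ be the supremum of the $\alpha$ for which, with probability tending to one, some network fits every label. Let $\alpha^+$ be the infimum of the $\alpha$ for which this probability tends to zero.

### 1.2 Counting and constructions

Baum (1988) stores a constant number of patterns per weight by enclosing groups of $N$ points in thin slabs. Vershynin (2020) shows that deep networks store as many separated points as they have weights, up to logarithmic losses. A logarithmic gain is known for the VC dimension (Sakurai, 1993; Maass, 1994), but there the points are designed for the network.

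For random patterns, the finer information comes mostly from the replica method, applied to one hidden layer with a fixed readout. It predicts $\log_2K$ for the treelike parity machine (Barkai et al., 1990) and order $\sqrt{\ln K}$ for committee machines (Monasson & Zecchina, 1995; Urbanczik, 1997). Stojnic (2023) gives upper bounds for treelike committees, and Nishiyama & Ohzeki (2024) extend the replica analysis to other activations. These results do not cover networks in which every layer is trained.

### 1.3 Width vs. Depth

Informally, a first-layer weight stores as many labels as the number of its bits that the output can sense. Rotating all $K$ hyperplanes by an angle $\eta$ flips about $\eta K$ units, so nothing finer than $1/K$ is visible. A threshold unit reading independent bits is much less sensitive than this: it notices a fraction $\eta$ of flips with probability $O(\sqrt\eta)$ (Peres, 2004).

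A network can compensate by pairing its hyperplanes. Two units at angle $\omega$ cancel outside a thin wedge. The sum of $K/2$ such differences has size about $\sqrt{K\omega}$, so $K_2$ units can read it exactly when $\omega\approx K_2^2/K$. Each pair then offers $\log_2K$ bits per coordinate for its position and $\log_2(K\omega)$ for its opening. This is $\log_2(K_2\sqrt K)$ bits per weight. We show that this count is achieved, and that neither another arrangement nor further depth improves it.

### 1.4 Contributions of this work

We give matching bounds on $\alpha^-$ and $\alpha^+$ for all fully connected threshold architectures. To our knowledge, the published rigorous bounds in this regime differed by a factor of order $\log K$ and did not identify the role of the second layer.

The main technical step is a version of Peres's theorem, with the optimal exponent $1/2$, for dependent units. It only requires their normals to form a frame with upper frame bound slightly below two. We also show that every first layer can be brought to this position at a controlled cost in entropy.

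## 2 Capacity and noise stability of threshold networks

This section states the results, which are proved in Appendix A.

We begin with notation. Throughout, $K$ exceeds an absolute constant, and $c$, $C$ and the constants in $O(\cdot)$ are absolute. Put
$$L=\ln K,\qquad \delta=4\sqrt{\ln L/L},\qquad \Lambda=K^\delta .$$
Thus $\Lambda=K^{o(1)}$ dominates every power of $L$, and $\Lambda^\delta=L^{16}$. We write $\preceq$ for the semidefinite order and $R_J$ for a principal submatrix of $R$.

For measurable $F:\mathbb R^d\to\{\pm1\}$ and $0\preceq\Sigma\preceq I$, define
$$\operatorname{Stab}_F(\Sigma)=\mathbb E\,F(s+u)F(s-u),\qquad s\sim\mathcal N(0,I-\Sigma/2),\quad u\sim\mathcal N(0,\Sigma/2),$$
with $s,u$ independent. The vectors $s\pm u$ are standard Gaussian with cross-covariance $I-\Sigma$. Hence, for independent $y\sim\mathcal N(0,I-\Sigma)$ and $\zeta\sim\mathcal N(0,I)$,
$$\operatorname{Stab}_F(\Sigma)=\mathbb E\big(\mathbb E[F(y+\Sigma^{1/2}\zeta)\mid y]\big)^2. \tag{1}$$
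By Jensen's inequality, $\operatorname{Stab}_F$ is nonincreasing in $\Sigma$.

### 2.1 The counting bound and the capacity

The classical bound multiplies the numbers of dichotomies of the $K$ half-spaces, and allows any Boolean function above them.

**Proposition 2.1** (Cover, 1965; Mitchison & Durbin, 1989). *On $M\ge N+1$ points, the networks realize at most $2^{2^K}\big(eM/(N+1)\big)^{(N+1)K}$ labellings. In particular, $\alpha^+\le\log_2K+O(\ln L)$.*

Our main result is the following.

**Theorem 2.2.** *For every depth and all widths $K_2,\dots,K_D$,*
$$\Big|\,\alpha^\pm-\min\big\{\log_2K,\ \tfrac12\log_2K+\log_2K_2\big\}\Big|\le C\sqrt{\ln K\,\ln\ln K}.$$

**Corollary 2.3.** *As $K\to\infty$, the capacity is $(1+o(1))\log_2K$ if and only if $K_2\ge K^{1/2-o(1)}$. It is $(\frac12+o(1))\log_2K$ if and only if $K_2=K^{o(1)}$.*

Inserting a second hidden layer of only $\sqrt K$ units thus doubles the capacity of a shallow network. The layers after the second play no role at leading order.

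The theorem is the combination of Proposition 2.1 with Corollaries 2.7 and 2.11 below.

### 2.2 Storage by noise sensitive readouts

If $\Sigma$ has eigenvalues $\lambda_i>0$, set
$$\mathcal I(\Sigma)=\tfrac12\sum_i\max\{0,\ \ln(1/(2\lambda_i))\}.$$
The next proposition says that a readout stores many labels if it is stable only under noises with large $\mathcal I$. It combines a second moment estimate with concentration, in the manner of Frieze (1990).

**Proposition 2.4.** *Let $F:\mathbb R^d\to\{\pm1\}$ be computed by a threshold network, and let $\kappa,\xi>0$ satisfy*
$$\ln\big(1+\operatorname{Stab}_F(\Sigma)\big)\le\mathcal I(\Sigma)/\kappa+\xi\qquad\text{for all }0\prec\Sigma\preceq I. \tag{2}$$
*Let $P=\lfloor\kappa'N\rfloor$ with $0<\kappa'<\kappa$. With probability tending to one, some $U\in\mathbb R^{d\times N}$ satisfies $F(Ux_i)=y_i$ for all but $\sqrt\xi\,P$ patterns.*

We apply it to two readouts, each built from $m=\lfloor(1-\delta)K/2\rfloor$ pairs of units.

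#### 2.2.1 Unions of slabs

Choose $\ell$ so that $[-\ell,\ell]$ has Gaussian measure $p=1-2^{-1/m}$. For $z\in\mathbb R^m$, let $F(z)=1$ if some $|z_j|\le\ell$, and $F(z)=-1$ otherwise.

**Proposition 2.5.** *This $F$ satisfies (2) with $\kappa=K\big(\frac12\log_2K-O(\delta L)\big)$ and $\xi=O(\Lambda^{-1/2})$.*

#### 2.2.2 Parities of wedges

Let $\Lambda^2\le k\le\sqrt K$, and put $\omega=k^2/(K\Lambda)$ and $r=\lfloor k/2\rfloor-1$. For $(z,v)\in\mathbb R^{2m}$, let
$$S=\sum_{j\le m}\big(\mathbf 1\{z_j+\omega v_j>0\}-\mathbf 1\{z_j>0\}\big),\qquad F=(-1)^{\max(-r,\min(S,r))}.$$

**Proposition 2.6.** *This $F$ satisfies (2) with $\kappa=K\big(\log_2(k\sqrt K)-O(\delta L)\big)$ and $\xi=O(\Lambda^{-1/2})$.*

The few remaining errors are removed with Baum's slabs.

**Corollary 2.7.** $\alpha^-\ge\min\{\log_2K,\ \log_2(K_2\sqrt K)\}-C\delta L$.

### 2.3 Noise stability below redundancy two

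We now turn to the upper bound. For real weights $a_k$, write $S(h)=\sum_ka_k\mathbf 1\{h_k>0\}$.

**Proposition 2.8.** *Let $R$ be a correlation matrix of size at most $K$ with $R\preceq(2-\delta)I$. Let $0\preceq\Gamma\preceq R/(2L^4)$, and let $J$ be an index set with $\Gamma_J\preceq\eta^2I$, where $\eta\ge K^{-2}$. Put $h^\pm=\mu+s\pm u$, with independent $s\sim\mathcal N(0,R-\Gamma)$ and $u\sim\mathcal N(0,\Gamma)$. Then, for all $\mu$, $a$ and $\theta$,*
$$\mathbb P\Big(\mathbf 1\{S(h^+)>\theta\}\ne\mathbf 1\{S(h^-)>\theta\}\ \text{ and }\ h^+_kh^-_k>0\ \text{ for all }k\notin J\Big)\le\Lambda^8\sqrt\eta .$$

The matrix $R$ may have rank close to $K/2$, so every coordinate may be determined by the others. Majority shows that the exponent $1/2$ is optimal. The constant two is also critical. A union of $K/2$ slabs has $R\preceq2I$, and noise of size $1/K$ changes it with constant probability.

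### 2.4 Entropy of deep networks

On a finite data set, a constant unit can be replaced by a distant half-space. We may therefore assume that all first-layer weight vectors have norm one.

A general first layer does not satisfy the frame condition above. We enforce it by shrinking the noise in every direction shared by too many units. The normalization is a regularized form of the determinant optimization behind radial isotropic position (Barthe, 1998; Forster, 2002).

**Proposition 2.9.** *Let $K_2\le\sqrt K$, and let $F$ be computed by a network of the given widths on $\mathbb R^K$. There is $0\prec\Sigma_*\preceq I$ with*
$$\operatorname{Stab}_F(\Sigma_*)\ge1-4/\Lambda,\qquad -\tfrac12\ln\det\Sigma_*\le K\big(\ln(K_2\sqrt K)+C\delta L\big).$$

Equip the networks on $\mathbb R^N$ with the distance $\operatorname{dist}(f,f')=\mathbb P(f(x)\ne f'(x))$, where $x$ is standard Gaussian.

**Proposition 2.10.** *If $K_2\le\sqrt K$ and $N$ is large enough in terms of the widths, the networks contain a $13/\Lambda$-net of cardinality at most $\exp\big(NK(\ln(K_2\sqrt K)+C\delta L)\big)$.*

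**Corollary 2.11.** *If $K_2\le\sqrt K$, then $\alpha^+\le\log_2(K_2\sqrt K)+C\delta L$.*

The proofs use nothing about the upper layers. The bound persists if they are replaced by an arbitrary Boolean function of the second layer.

## 3 Conclusion

In high dimension, the first two widths of a threshold network determine its capacity to leading order. The first limits how finely the weights can act on the data. The second limits how much of that action reaches the output.

Several questions remain. We take $N\to\infty$ before the widths. When the widths are comparable to $N$, the upper layers hold a significant share of the parameters, and our bounds do not apply. The error term is probably not sharp. The lower bound is an existence result: can a polynomial time algorithm store an unbounded number of patterns per weight? Finally, what replaces the formula for rectified or max pooling layers, which transmit more than one bit per unit?

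## A Proofs of results in Section 2

A quantity is *negligible* if it is eventually smaller than every fixed power of $1/K$, uniformly in the other parameters. An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

We use two standard facts. A $\lambda$-Lipschitz function of a standard Gaussian vector is w.o.p. within $L\lambda$ of its mean. By Pinsker's inequality, two centered Gaussian laws with covariances $I/2\preceq Q,Q'\preceq I$ are within $C\|Q-Q'\|_F$ in total variation.

### A.1 Proof of Proposition 2.4

Let $\rho(A)=\mathbb EF(z)F(z')$, where $z,z'$ are jointly Gaussian and standard with cross-covariance $A$, and $\|A\|<1$. Take a singular value decomposition $A=O_1\Delta O_2^T$. We can write
$$z=O_1\big(\Delta^{1/2}y+(I-\Delta)^{1/2}\zeta\big),\qquad z'=O_2\big(\Delta^{1/2}y+(I-\Delta)^{1/2}\zeta'\big)$$
with independent standard $y,\zeta,\zeta'$. Conditioning on $y$ and using Cauchy–Schwarz and (1) gives $\rho(A)\le\max_i\operatorname{Stab}_F(\Sigma_i)$, where $\Sigma_i=I-O_i\Delta O_i^T$. Since $1-t^2\le\min\{1,2(1-t)\}$, condition (2) yields
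$$1+\rho(A)\le e^{\xi}\det(I-A^TA)^{-1/(2\kappa)}.$$

Let $Z$ be the Haar measure of the matrices $U$ with orthonormal rows that fit all labels. Then $\mathbb EZ=2^{-P}$ and $\mathbb EZ^2=4^{-P}\,\mathbb E(1+\rho(A))^P$, where $A=UU'^T$ for independent Haar $U,U'$.

For $N\ge2d$, the density of $A$ on $\{\|A\|<1\}$ is proportional to $\det(I-A^TA)^{(N-2d-1)/2}$ (Eaton, 1989, Chapter 7). Its normalizing factor is at most polynomial in $N$, as one sees by integrating over entries of size $N^{-1/2}$. Since $P/\kappa\le N-2d-1$ for large $N$,
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-\xi P-o(P)}.$$

Let $X$ be the least number of errors over such $U$. Changing one labelled pattern changes $X$ by at most one. The bounded differences inequality gives $\mathbb P(X=0)\le e^{-2(\mathbb EX)^2/P}$, so $\mathbb EX\le\sqrt{\xi/2}\,P+o(P)$. A second application gives $X\le\sqrt\xi\,P$ with probability tending to one. $\square$

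### A.2 Proof of Proposition 2.5

Put $\varepsilon=\Lambda/K$, and suppose that exactly $\varphi m$ eigenvalues of $\Sigma$ are below $\varepsilon^2$. Then
$$\mathcal I(\Sigma)\ge\tfrac12\varphi m\ln\big(1/(2\varepsilon^2)\big),$$
and $\Sigma\succeq\varepsilon^2\Pi$ for an orthogonal projection $\Pi$ of rank $(1-\varphi)m$. Take $\kappa=\frac m2\log_2(1/(2\varepsilon^2))$. By monotonicity, it suffices to show that
$$1+\operatorname{Stab}_F(\varepsilon^2\Pi)\le2^\varphi+O(\Lambda^{-1/2}). \tag{3}$$

As $F$ has mean zero, the left side equals $4\,\mathbb P(F(s+u)=F(s-u)=-1)$. Replacing $s$ by a standard Gaussian vector costs $O(\varepsilon^2\sqrt m)$, and makes the coordinates independent given $u$.

W.o.p. all $|u_j|\le L\varepsilon$. Each of the two events $|s_j\pm u_j|\le\ell$ has conditional probability at least $pe^{-u_j^2/2}$, and they are disjoint if $|u_j|>\ell$. Let $Y$ count the $j$ with $|u_j|\le\ell$. Since $pm=\ln2+O(1/K)$, the conditional probability that none of these events occurs is at most
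$$\exp\big(-p(1-L^2\varepsilon^2)(2m-Y)\big)\le2^{Y/m-2}+O(1/\Lambda).$$

Because $\operatorname{tr}\Pi=(1-\varphi)m$, at most $\varphi m+m/\Lambda$ indices have $\Pi_{jj}<1/\Lambda$. Every other index satisfies $\mathbb P(|u_j|\le\ell)\le C\ell\sqrt\Lambda/\varepsilon=O(\Lambda^{-1/2})$. Hence $\mathbb E\,2^{Y/m}\le2^\varphi+O(\Lambda^{-1/2})$, which proves (3). $\square$

### A.3 Proof of Proposition 2.6

Again put $\varepsilon=\Lambda/K$, so that $\omega\le1/\Lambda$ and $\varepsilon/\omega\le\Lambda^{-2}$. Let $E$ be the diagonal matrix with entries $\varepsilon$ on the $z$-coordinates and $\varepsilon/\omega$ on the $v$-coordinates. Define $\kappa$ by
$$\kappa\ln2=-\ln\det E-2K=m\ln(k^2K/\Lambda^3)-2K.$$
If $\det\Sigma\le e^{2K}(\det E)^2$, then $\mathcal I(\Sigma)\ge\kappa\ln2$, and (2) holds because $\operatorname{Stab}_F\le1$.

Otherwise $E^{-1}\Sigma E^{-1}$ has determinant above $e^{2K}$ and eigenvalues at most $K^2$. At least $K/L$ of them then exceed one. Thus $\Sigma\succeq E\Pi E$ for an orthogonal projection $\Pi$ of rank at least $K/L$. It suffices to prove that $\operatorname{Stab}_F(E\Pi E)=O(\Lambda^{-1/2})$.

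We make two replacements, each at cost $O(1/\Lambda)$.

- We replace $F$ by $(-1)^S$. The terms of $S$ are independent, centered, and nonzero with probability at most $\omega$, so $\mathbb P(|S|>r)\le m\omega/r^2=O(1/\Lambda)$.
- In $s=(s^z,s^v)$, we replace $s^z$ by an independent standard Gaussian vector. This changes the covariance by $O(\varepsilon\sqrt m)$ in Frobenius norm.

Write $u=E(b,b')$, where $(b,b')\sim\mathcal N(0,\Pi/2)$. Between $s+u$ and $s-u$, the $j$-th term of $S$ changes parity when exactly one of the following holds:
$$|s^z_j|<\varepsilon|b_j|,\qquad |s^z_j+\omega s^v_j|<\varepsilon|b_j+b'_j|.$$
Given $(s^v,u)$, these parity changes are independent over $j$. If $p_j$ are their probabilities, the conditional correlation is $\prod_j(1-2p_j)$.

W.o.p. all coordinates of $b$, $b'$ and $s^v$ are at most $L$ in absolute value, and $\|b\|^2+\|b'\|^2\ge K/(4L)$. In particular, all $p_j\le1/2$. Call $j$ *good* if $|s_j^v|>1/\Lambda$. By Markov's inequality, with probability $1-O(\Lambda^{-1/2})$ at most $K/\sqrt\Lambda$ indices are not good.

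For good $j$, the two intervals for $s_j^z$ are disjoint and lie in $[-1,1]$. Therefore
$$p_j\ge c\varepsilon(|b_j|+|b_j'|)\ge c\varepsilon(b_j^2+b_j'^2)/L.$$
The other indices contribute at most $2L^2K/\sqrt\Lambda$ to $\|b\|^2+\|b'\|^2$. So $\sum_jp_j\ge c\Lambda/L^2$, and the product is negligible. $\square$

### A.4 Proof of Corollary 2.7

Use Proposition 2.5 if $K_2<\Lambda^2$. Otherwise use Proposition 2.6 with $k=\min(K_2,\sqrt K)$. For $\alpha<\kappa/K$, Proposition 2.4 fits all but $O(P\Lambda^{-1/4})$ labels with $2m$ first-layer units.

Split the misfitted patterns into groups of at most $N$ with a common label. Almost surely the patterns are in general position. Each group then lies in a thin slab containing no other pattern, and on the data the indicator of this slab is a difference of two threshold units. This takes $O(KL\Lambda^{-1/4})\le\delta K$ further units. Let $T^\pm(x)$ count the new slabs with label $\pm1$ that contain $x$.

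In the first case, one second-layer unit compares
$$\#\{j:|z_j|\le\ell\}+(m+1)(T^+-T^-)$$
with $1/2$. In the second case $D\ge3$. The second layer computes $\mathbf 1\{S>i+\frac12\}$ for $-r\le i<r$, and $t^\pm=\mathbf 1\{T^\pm>\frac12\}$, using $2r+2\le K_2$ units. The readout $F$ is an affine function of the first $2r$ of these, by the usual alternating sum for parity. One third-layer unit takes the sign of $F+2(t^+-t^-)$. In both cases, any later layers copy the result. $\square$

### A.5 Proof of Proposition 2.8

Discarding zero weights, reflecting coordinates and reordering, we may assume that $a_1\ge a_2\ge\dots>0$. These operations preserve the hypotheses and only shift $\theta$.

#### A.5.1 Concentration and zooming

Let $g$ be a centered Gaussian vector whose covariance is at most four times its diagonal part, in the semidefinite order. The following form of the Brascamp–Lieb inequality is a case of Theorem 1 of Chen et al. (2015). For nonnegative measurable $f_k$,
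$$\mathbb E\prod_kf_k(g_k)\le\prod_k\big(\mathbb Ef_k(g_k)^4\big)^{1/4}. \tag{4}$$

**Lemma A.1.** *For such $g$, let $X=\sum_kf_k(g_k)$. If $|f_k|\le b$ and $\sum_k\mathbb Ef_k^2\le\sigma^2$, then w.o.p. $|X-\mathbb EX|\le L\sigma+L^2b$. If $0\le f_k\le1$, then w.o.p.*
$$\tfrac12\mathbb EX-2L^2\le X\le2\,\mathbb EX+2L^2.$$

*Proof.* Since $e^t\le1+t+t^2$ for $|t|\le1$, inequality (4) gives $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{4\lambda^2\sigma^2}$ for $|\lambda|\le1/(8b)$. Taking $|\lambda|=\min\{L/(8\sigma),1/(8b)\}$ bounds the failure probability by $2e^{-L^2/16}$. For the second claim, take $\sigma^2=\mathbb EX$ and $b=1$. $\square$

From now on $g\sim\mathcal N(0,R)$. Write $g_k=\langle e_k,\zeta\rangle$, with unit vectors $e_k$ and a standard Gaussian $\zeta$. Since $R^2\preceq(2-\delta)R$,
$$\sum_{l\ne k}R_{kl}^2\le1-\delta. \tag{5}$$

Given offsets $\mu$, call unit $k$ *central* if $|\mu_k|\le1$, *open* if $|\mu_k|\le L$, and *closed* if $|\mu_k|>L$. To *zoom by* $\tau\le L^{-2}$ is to pass to the random offsets
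$$\mu'=\big(\mu+\sqrt{1-\tau^2}\,\tilde g\big)/\tau,$$
where $\tilde g$ is an independent copy of $g$. Then $\tau(\mu'+g)$ has the law of $\mu+g$, and $S$ is invariant under positive scaling. This is a discrete step of stochastic localization (Eldan, 2013). Three facts follow from the Gaussian density:

- Each unit is open after the zoom with probability at most $\tau L$.
- Each central unit stays central with probability at least $c\tau$.
- W.o.p. all closed units stay closed.

#### A.5.2 A Littlewood–Offord inequality

Call $\mu$ *balanced* if, for every index $n\ge L^4$, at least $n/L^2$ of the first $n$ units are central.

**Lemma A.2.** *Let $\mu$ be balanced and $h=\mu+g$. For all indices $n,j$, every Borel set $G$ and every $\theta$,*
$$\mathbb P\big(h_j\in G,\ |S(h)-\theta|\le a_n\big)\le\Lambda^7n^{-1/2}\,\mathbb P(h_j\in G)+\text{negligible}.$$

As in Erdős (1945), the idea is that an increasing path spends little time in a short interval. Because $R$ may be singular, an increasing direction need not exist at first. We find one after two zooms.

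*Proof.* **Step 1: reduction.** Let $n_1$ maximize $a_k^2k^{1+\delta}$ over $k\ge n$. Then $a_n/a_{n_1}\le\sqrt{\Lambda n_1/n}$. So an interval of radius $a_n$ is covered by at most $2\sqrt{\Lambda n_1/n}$ intervals of radius $a_{n_1}$. After rescaling, it is enough to prove the bound with $\Lambda^6$ in place of $\Lambda^7$ when
$$a_n=1,\qquad a_k^2\le(n/k)^{1+\delta}\quad\text{for }k\ge n.$$
That bound is trivial unless $n\ge\Lambda^{12}$, which we assume. Let $H$ be the set of indices $k\le\Lambda n$, and put $\nu=n\Lambda^{-2}L^{-5}$. Then
$$\sum_{k\notin H}a_k^2\le2n\Lambda^{-\delta}/\delta\le nL^{-15}.$$

**Step 2: the first zoom.** Zoom by $\tau=\Lambda^{-2}$, and let $B$ be the set of open units in $H$. By Lemma A.1, w.o.p. at least $c\tau n/L^2$ of the first $n$ units are central, and
$$\sum_{k\notin H,\ k\text{ open}}a_k^2\le2\tau nL^{-14}+2L^2\le\nu L^{-8}. \tag{6}$$

We next bound $\|R_B-I\|_F$. Dominate the indicator that $k$ is open by $\phi_k(\tilde g_k)$, where $\phi_k$ takes values in $[0,1]$, is $(\tau L)^{-1}$-Lipschitz, and is supported on an interval of length $5\tau L$. Then
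$$\|R_B-I\|_F^2\le\Phi:=\sum_{k,l\in H,\ k\ne l}R_{kl}^2\,\phi_k(\tilde g_k)\phi_l(\tilde g_l).$$
By (5), each pair $(\tilde g_k,\tilde g_l)$ has density at most $1/(2\pi\sqrt\delta)$, and so $\mathbb E\Phi\le\Lambda n\tau^2L^3$. Also by (5), $\Phi$ is $3\sqrt{\Lambda n}/(\tau L)$-Lipschitz in the underlying standard Gaussian vector. As $n\ge\Lambda^{12}$, w.o.p. $\Phi\le2nL^3\Lambda^{-3}$. In that case at most $8nL^3\Lambda^{-3}$ eigenvalues of $R_B$ are below $1/2$.

Fix an outcome with these properties. Let $V_0\subset\mathbb R^B$ be the span of the corresponding eigenvectors. Let $R_B^\dagger$ invert $R_B$ on $V_0^\perp$ and vanish on $V_0$. Put
$$x(v)=\sum_{k\in B}(R_B^\dagger v)_k\,e_k.$$
Let $V$ be spanned by $V_0$ and the vector representing the functional $v\mapsto\langle e_j,x(v)\rangle$. For $v\perp V$ we have
$$\langle e_k,x(v)\rangle=v_k\ \ (k\in B),\qquad\langle e_j,x(v)\rangle=0,\qquad\|x(v)\|^2\le2\|v\|^2. \tag{7}$$
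Moreover, $\dim V\cdot\ln(K+1)\le\nu/4$.

**Step 3: the second zoom.** Zoom again, by $L^{-2}$, and call the new offsets $\mu''$. Let $B'$ be the set of open units in $H$, and $A$ the set of central units among the first $n$. W.o.p. no closed unit reopens, so $A\subset B'\subset B$ and (6) persists. By Lemma A.1, w.o.p. $|A|\ge\nu$.

For $y\in V$, let $T(y)=\{k\in B:y_k\ge1/2\}$. This family is fixed before the second zoom. Its VC dimension is at most $\dim V$, so it has at most $(K+1)^{\dim V}\le e^{\nu/4}$ members. For a fixed set $T$, inequality (4) gives
$$\mathbb P\big(|T\cap B'|\ge|T|/2\big)\le e^{-2|T|}\,\mathbb Ee^{4|T\cap B'|}\le e^{-2|T|}(1+e^{16}/L)^{|T|/4}\le e^{-|T|}.$$
Hence w.o.p.
$$|T(y)\setminus B'|>|T(y)|/2\qquad\text{whenever }|T(y)|\ge\nu/2. \tag{8}$$
Fix an outcome with all these properties.

**Step 4: an increasing direction.** Consider the compact convex set
$$\mathcal U=\{v\in\mathbb R^B:\ \|v\|^2\le|A|,\ \ v_k\ge0\text{ for }k\in B'\}.$$
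For each $y\in V$, some $v\in\mathcal U$ satisfies $\langle\mathbf 1_A-y,v\rangle\ge|A|/8$. If $|T(y)\cap A|\le|A|/2$, take $v=\mathbf 1_{A\setminus T(y)}$. Otherwise (8) applies, and we take $v=-1$ on $\lceil|A|/4\rceil$ elements of $T(y)\setminus B'$ and $v=0$ elsewhere.

By the minimax theorem, a single $v\in\mathcal U$ works for all $y\in V$. Since $V$ is a subspace, this forces $v\perp V$ and $\sum_{k\in A}v_k\ge|A|/8$. Put $x=x(v)/\|x(v)\|$, and $d_k=\langle e_k,x\rangle$ for all $k$. By (7) and the frame bound,
$$d_j=0,\qquad d_k\ge0\ \ (k\in B'),\qquad\sum_{k\in A}d_k\ge\sqrt\nu/12,\qquad|d_k|\le1,\qquad\sum_kd_k^2\le2 .$$

Let $w=L^4/\sqrt\nu\le\Lambda^2/\sqrt n$, and fix $t\in[w,L]$. Almost surely,
$$S(\mu''+g+td/2)-S(\mu''+g-td/2)=\sum_ka_k\operatorname{sign}(d_k)\,\mathbf 1\{|\mu''_k+g_k|<t|d_k|/2\}. \tag{9}$$
We bound the terms in groups, using Lemma A.1.

- W.o.p. the closed units contribute nothing.
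- The units of $B'$ contribute nonnegative terms. Those of $A$ have $a_k\ge1$ and indicators of mean at least $ctd_k/L$. W.o.p. they contribute at least $ct\sqrt\nu/L-2L^2$.
- The open units outside $H$ have $a_k\le1$. By (6) and Cauchy–Schwarz, the absolute values of their terms have total mean at most $\sqrt2\,t\sqrt\nu L^{-4}$. W.o.p. their total is at most $3t\sqrt\nu L^{-4}+2L^2$.

Since $t\sqrt\nu\ge L^4$, the increment (9) exceeds $2$ w.o.p., uniformly in $t$.

**Step 5: integration along lines.** Write $\zeta=\zeta^\perp+t_1x$. Let $q(\zeta^\perp)$ be the conditional probability that $|S(\mu''+g)-\theta|\le1$. Let $t_2$ be an independent copy of $t_1$. Let $b(\zeta^\perp)$ be the conditional probability that both $t_1$ and $t_2$ satisfy this inequality and $|t_1-t_2|\ge w$. Then $q^2\le qw+b$, so $q\le w+\sqrt b$.

The midpoint of $t_1$ and $t_2$ is independent of their difference, and its density is at most $\sqrt2$ times the standard Gaussian density. Also $|t_1-t_2|\le L$ w.o.p. Step 4 therefore shows that $\mathbb Eb$ is negligible.

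Finally, $d_j=0$, so the event $h_j\in G$ depends only on $\mu''$ and $\zeta^\perp$. Given the two zooms, the probability in the lemma is at most $w\,\mathbb P(h_j\in G\mid\mu'')+\sqrt{\mathbb Eb}$. Averaging over the zooms completes the proof. $\square$

#### A.5.3 From anticoncentration to stability

Put $\eta_1=L^2\eta$. We may assume that $\eta_1\le1$, since the claim is trivial otherwise.

We first make the offsets balanced by a zoom with $\tau=L^{-2}$. Write $s=\sqrt{1-\tau^2}\,\tilde g+\tau s'$ and $u=\tau u'$. Here $\tilde g,s',u'$ are independent, with covariances $R$, $R-L^4\Gamma\succeq R/2$ and $L^4\Gamma$.

If $|\mu_k|\le L$, the density of $\mu_k+\sqrt{1-\tau^2}\,\tilde g_k$ varies by a bounded factor on $[-1/L,1/L]$. Hence, after the zoom, every unit satisfies
$$\mathbb P(k\text{ open})\le CL\,\mathbb P(k\text{ central})+\text{negligible}.$$
By Lemma A.1, w.o.p. every initial segment of indices satisfies $\#\text{open}\le CL\cdot\#\text{central}+CL^3$. Condition on such a zoom. W.o.p. the closed units have the sign of their offset at both points, so we absorb them into $\theta$. After reindexing, the remaining offsets are balanced.

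Drop the primes. We now have $\operatorname{Cov}(s+u)=R$, $\ R/2\preceq\operatorname{Cov}(s)\preceq R$ and $\operatorname{Cov}(u)_J\preceq\eta_1^2I$. W.o.p. $|u_k|\le L\eta_1$ for all $k\in J$. Let $\Delta_k=\mathbf 1\{h_k^+>0\}-\mathbf 1\{h_k^->0\}$.

*Light units.* These are the $k\ge1/\eta_1$. Let $a_*=\max_{k\ge1/\eta_1}a_k\sqrt{k\eta_1}$, with $a_*=0$ if there are none. Light units satisfy $a_k\le a_*$ and $\eta_1\sum a_k^2\le2La_*^2$. Let $X=\sum a_k\Delta_k$, summed over the light units of $J$.

Given $u$ as above, $\mathbb E\Delta_k^2\le2L\eta_1$ for $k\in J$. Lemma A.1, applied to $s$, gives $|X-\mathbb E[X\mid u]|\le3L^2a_*$ w.o.p. The function $\mathbb E[X\mid u]$ is odd and depends only on the coordinates in $J$. Its $k$-th partial derivative is at most $2a_k$. By Gaussian concentration it is at most $L^2a_*$ in absolute value w.o.p. Thus $|X|\le4L^2a_*$ w.o.p.

*Heavy units.* A unit $j<1/\eta_1$ of $J$ can flip only if $|h_j^+|\le2L\eta_1$. This event has probability at most $2L\eta_1$. By Lemma A.1, w.o.p. it holds for at most $3L^2$ heavy units.

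On the event of the proposition, only units of $J$ flip, at least one does, and $|S(h^+)-\theta|\le|S(h^+)-S(h^-)|$. Up to a negligible event, one of the following therefore holds:

1. $a_*>0$ and $|S(h^+)-\theta|\le7L^2a_*$.
2. For some $j<1/\eta_1$, both $|h_j^+|\le2L\eta_1$ and $|S(h^+)-\theta|\le7L^2a_j$.

In the first case, write $a_*=a_n\sqrt{n\eta_1}$ and cover the interval by at most $8L^2\sqrt{n\eta_1}$ intervals of radius $a_n$. In the second, use at most $8L^2$ intervals of radius $a_j$. Lemma A.2 bounds the total probability, up to a negligible term, by
$$8L^2\Lambda^7\Big(\sqrt{\eta_1}+\sum_{j<1/\eta_1}\frac{2L\eta_1}{\sqrt j}\Big)\le40L^4\Lambda^7\sqrt\eta .$$
Since $\eta\ge K^{-2}$, the total including the negligible terms is at most $\Lambda^8\sqrt\eta$. $\square$

### A.6 Proof of Proposition 2.9

Let $b_1,\dots,b_K$ be the unit normals of the first layer. Put $\beta=1/(K\Lambda^2)$ and $\eta=(K_2\Lambda^9)^{-2}\ge K^{-2}$. Choose $\Sigma$ to maximize
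$$\ln\det\Sigma-(\tfrac12+\delta)\sum_k\ln(\beta^2+b_k^T\Sigma b_k)\qquad\text{over }0\prec\Sigma\preceq I .$$
A maximizer exists, because the objective tends to $-\infty$ at singular matrices. Put $\sigma_k^2=b_k^T\Sigma b_k\le1$ and $e_k=\Sigma^{1/2}b_k/\sigma_k$.

For a unit vector $v$, the matrices $\Sigma^{1/2}(I-tvv^T)\Sigma^{1/2}$ with small $t\ge0$ are feasible. Differentiating at $t=0$ gives
$$(\tfrac12+\delta)\sum_k\frac{\sigma_k^2}{\beta^2+\sigma_k^2}\langle e_k,v\rangle^2\le1 .$$
Call $k$ *live* if $\sigma_k\ge L\beta$. The Gram matrix $R$ of the live $e_k$ then has norm at most $(1+L^{-2})/(\frac12+\delta)\le2-\delta$.

Set $\beta_k=\max(\eta\sigma_k,\beta)$ and
$$\Sigma_*=L^{-4}\Big(\Sigma^{-1}+\sum_kb_kb_k^T/\beta_k^2\Big)^{-1}.$$
By construction,
$$\Sigma_*\preceq L^{-4}\Sigma,\qquad\big(b_k^T\Sigma_*b_l/(\beta_k\beta_l)\big)_{k,l}\preceq I. \tag{10}$$

*The determinant.* Comparing the objective at $\Sigma$ and at $I$, and then using Hadamard's inequality, gives
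$$-\tfrac12\ln\det\Sigma_*\le\sum_k\Big[\big(\tfrac14+\tfrac\delta2\big)\ln\frac{1+\beta^2}{\beta^2+\sigma_k^2}+\tfrac12\ln\Big(1+\frac{\sigma_k^2}{\beta_k^2}\Big)+2\ln L\Big].$$
We have $\sigma_k^2/\beta_k^2=\min(\eta^{-2},\sigma_k^2/\beta^2)$. The middle term is therefore at most $\frac14\ln(1+\eta^{-2})+\frac14\ln(1+\sigma_k^2/\beta^2)$. So each bracket is at most
$$\big(\tfrac14+\tfrac\delta2\big)\ln(1+\beta^{-2})+\tfrac14\ln(1+\eta^{-2})+2\ln L=\ln(K_2\sqrt K)+O(\delta L).$$

*The stability.* Realize the pair defining $\operatorname{Stab}_F(\Sigma_*)$ as $z^\pm=y+s\pm u$. Here $y,s,u$ are independent centered Gaussian vectors with covariances $I-\Sigma$, $\Sigma-\Sigma_*/2$ and $\Sigma_*/2$. Let $J=\{k:\eta\sigma_k\ge\beta\}$. All units of $J$ are live.

By (10), a unit outside $J$ takes different values at $z^+$ and $z^-$ with probability at most $\beta$. A unit that is not live differs at $z^+$ or $z^-$ from its value at $y$ with probability at most $2L\beta$. The union of these events has probability at most $3KL\beta\le1/\Lambda$.

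Condition on $y$, and freeze the units that are not live at their values at $y$. Divide the preactivation of each live unit by $\sigma_k$. By (10), Proposition 2.8 applies to each second-layer unit. Some second-layer unit therefore differs between $z^+$ and $z^-$ with probability at most
$$1/\Lambda+K_2\Lambda^8\sqrt\eta=2/\Lambda .$$
If none does, then $F(z^+)=F(z^-)$. $\square$

### A.7 Proof of Proposition 2.10

For $N\ge K$, every network has the form $f_U(x)=F(Ux)$, where $U\in\mathbb R^{K\times N}$ has orthonormal rows and $F$ is a network on $\mathbb R^K$. Half-spaces of $\mathbb R^K$ are totally bounded in Gaussian measure, and the upper layers compute finitely many Boolean functions. At a cost of $1/\Lambda$ in distance, we may thus restrict $F$ to a finite list that does not depend on $N$.

Fix $F$ in this list, with $\Sigma_*$ from Proposition 2.9. Put $Q=2\Sigma_*-\Sigma_*^2\succeq\Sigma_*$. Let $Z$ be a $K\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and let $\pi$ be its law. Given $U$, set
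$$U'=(I-\Sigma_*)U+Q^{1/2}Z.$$

The law of $(Ux,U'x)$ does not depend on $U$. As $N\to\infty$, it converges to that of the pair defining $\operatorname{Stab}_F(\Sigma_*)$. Since $F$ is continuous almost everywhere, $\mathbb E\operatorname{dist}(f_U,f_{U'})\le3/\Lambda$ for large $N$. Also $\mathbb E\|U'\|_F^2=K$. By Markov's inequality, with probability at least $1/4$ we have both $\operatorname{dist}(f_U,f_{U'})\le6/\Lambda$ and $\|U'\|_F^2\le4K$.

The density of $U'$ with respect to $\pi$ is at most $(\det Q)^{-N/2}e^{N\|U'\|_F^2/2}$. Consequently,
$$\pi\{W:\operatorname{dist}(f_U,f_W)\le6/\Lambda\}\ge\tfrac14(\det\Sigma_*)^{N/2}e^{-2NK}.$$
For networks $f_U$ at mutual distances above $12/\Lambda$, these sets are disjoint. A maximal such family is a $12/\Lambda$-net with at most $4(\det\Sigma_*)^{-N/2}e^{2NK}$ elements. Taking the union over the finite list proves the claim. $\square$

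### A.8 Proof of Corollary 2.11

Take $\alpha=\log_2(K_2\sqrt K)+C'\delta L$ with $C'$ a large constant, so that $L/2\le\alpha\le2L$. Put $\gamma=13/\Lambda$ and $\tau=13/(\delta L)$. Call the patterns *bad* if two networks at distance at most $\gamma$ disagree on at least $\tau P$ of them.

We bound the probability of this event by double sampling with a long second sample, as in Komlós et al. (1992). Draw $\lceil P/\gamma\rceil$ further patterns. If the original patterns are bad, then with probability at least $1/2$ the offending pair disagrees on at most $4P$ points of the combined sample.

By Proposition 2.1, for large $N$ the pairs of networks produce at most $e^{3NKL}$ disagreement sets on the combined sample. Under a random reordering of that sample, a fixed set of at most $4P$ points occupies at least $\tau P$ of the first $P$ positions with probability at most
$$\binom P{\lceil\tau P\rceil}(4\gamma)^{\lceil\tau P\rceil}\le(4e\gamma/\tau)^{\tau P}\le\Lambda^{-\tau P/2}=e^{-13P/2}.$$
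The patterns are therefore bad with probability at most $2e^{3NKL-13P/2}$, which tends to zero.

If they are not bad and some network fits all labels, then some element of the net of Proposition 2.10 makes at most $\tau P$ errors. For a fixed network, this has probability at most $2^{-P}(e/\tau)^{\tau P}$. By the choice of $\delta$, we have $\tau\ln(e/\tau)\le13\ln L/(\delta L)\le\delta$. The union bound over the net is thus at most
$$\exp\Big(NK\big(\ln(K_2\sqrt K)+C\delta L\big)-P(\ln2-\delta)\Big),$$
which tends to zero when $C'$ is large enough. $\square$
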